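\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\ka}{\kappa}
\DeclareMathOperator{\sign}{sign}

\title{The energy of the Bandwagon: A short proof of consensus,
and the periodic orbits under crowding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much phase-plane analysis does it take to decide whether a society of
conformists reaches consensus? For the two-state mean field game of Dai Pra,
Sartori and Tolotti with constant mobility, one monotone function and one
straight line are enough: they give a one-page proof of the whole
classification of bounded solutions. We also treat the model with crowding
effects of strength $0<\eps\le1$. We prove that it has exactly one periodic
orbit in the high mobility regime, a statement that had been supported
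numerically. The description of the moderate mobility regime needs a
correction: periodic orbits appear strictly below the high mobility threshold,
and for an interval of mobilities there are exactly two.
\end{abstract}

\begin{quote}
\textbf{Keywords:} Consensus; Mean field games; Lyapunov functions;
Li\'enard equation; Limit cycles
\end{quote}

\section*{Introduction}

Agents who like to side with the majority, but must pay to change side, may
end up agreeing or may keep chasing one another. Dai Pra, Sartori and Tolotti
\cite{DST} studied this alternative in a two-state mean field game (see
\cite{HMC}, \cite{LL} for the general theory). Its equilibria correspond to the
bounded solutions of a planar differential equation, and their main result
classifies these solutions in terms of a mobility $\mu$ and a discount rate
$\lambda$.

For constant mobility, the proof in \cite{DST} computes the curves on which
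trajectories change convexity, and uses them to locate a stable manifold. It
then applies the Poincar\'e--Bendixson theorem, and confines the manifold by a
continuation in $\mu$ combined with the divergence theorem. Our first goal is a
proof that needs none of these steps. An explicit energy $H$ is nondecreasing
along solutions. Read forward in time, this gives consensus. Read backward, it
shows that the stable manifold comes from the origin. A sign check on a
straight line then gives uniqueness for $\mu\le\lambda^2/8$.

For the model with crowding effects, \cite{DST} gives a sketch and numerical
evidence. Our second goal is a complete proof, which is longer than the first.
The key is that the difference between the values of the two states solves a
Li\'enard equation. We confirm the low and high mobility regimes described in
\cite{DST}. The assertion made there for moderate mobility fails near the
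upper end of that regime, and Theorem~\ref{th:crowd} gives its exact range of
validity.

Several ingredients have precedents. Up to scaling, $H$ is the Hamiltonian used
by Hajek and Livesay \cite{HL} for the undiscounted two-state game, where it is
conserved; they also study the angular velocity around the origin.
H\"ofer \cite{Ho} uses a Lyapunov functional for discounted potential games
driven by diffusions on a torus. The passage from a monotone function to
convergence is LaSalle's \cite{La}. The closest classification is that of
H\"ofer and Soner \cite{HS}, who find monotone and spiraling regimes in the
constant mobility game with an added positive noise. Periodic solutions of other
mean field games are constructed in \cite{CN}. To count periodic orbits we adapt
the comparison of divergence integrals of Rychkov and Zhang (see \cite{Ry},
\cite[Chapter~IV]{ZDHD}, and also \cite{CHX}), together with an auxiliary
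function of Dulac--Cherkas type \cite{Ch}. The monotonicity in $\mu$ is an
instance of Duff's rotated vector fields \cite{Du}. We prove what we need of all
these, and quote only textbook facts on differential equations.

\section*{The microscopic model}

We recall the game of \cite{DST}. Each of $N$ agents has an opinion
$\sigma_i\in\{-1,1\}$ and chooses the rate $u_i\ge0$ at which it flips. With
$m_N$ the average opinion and $\lambda>0$, agent $i$ maximizes
\[
\mathbb E\int_0^{\infty}e^{-\lambda t}\left(\sigma_i m_N
-\frac{u_i^2}{2\mu(1+\eps\sigma_i m_N)}\right)dt .
\]
Here $\mu>0$ is the mobility and $\eps\in[0,1]$ measures crowding. Constant
mobility is the case $\eps=0$.

\section*{The macroscopic model}

In the formal limit $N\to\infty$ the average opinion is a deterministic
function $m(t)$. Let $V(\sigma,t)$ be the value function of a representative
agent, and set $z(t)=V(-1,t)-V(1,t)$. Writing $s=\sign z$, the mean field game
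equation of \cite{DST} is
\begin{equation}\label{mfg}
\left\{
\begin{aligned}
\dot z&=\tfrac{\mu}{2}\,z|z|\,(1+\eps sm)+\lambda z+2m,\\
\dot m&=-\mu z\,(1+sm)(1+\eps sm).
\end{aligned}
\right.
\end{equation}
As in \cite{DST}, all results concern this equation. The value
$m(0)\in[-1,1]$ is given, $z(0)$ is free, and one looks for the solutions that
are \emph{bounded} for $t\ge0$. Such a solution \emph{reaches consensus} if
$m(t)$ tends to $1$ or to $-1$.

The vector field is odd and locally Lipschitz. Since $m\dot m\le0$ when
$|m|=1$, the strip $S=\mathbb R\times[-1,1]$ is forward invariant. By a
\emph{periodic orbit} we mean a non-constant one contained in $S$. An orbit
\emph{spirals out of the origin} if, as $t\to-\infty$, it tends to $O=(0,0)$ and
turns around it infinitely many times.

\section*{The two cases: constant mobility \& crowding effects}

We state the results here and prove them in Appendices A and B.

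\subsection*{The constant mobility model}

\begin{theorem}[Dai Pra, Sartori and Tolotti]\label{th:const}
Let $\eps=0$ and $\lambda,\mu>0$.
\begin{itemize}
\item[(a)] \emph{Low mobility}, $\mu\le\lambda^2/8$. Each $m(0)\in[-1,1]$ gives
exactly one bounded solution of \eqref{mfg}. If $m(0)\ne0$, then
$m(t)\to\sign m(0)$.
\item[(b)] \emph{High mobility}, $\mu>\lambda^2/8$. Every nonzero bounded
solution reaches consensus. The non-constant ones run along two opposite
orbits, which spiral out of the origin. For each $k$, if $|m(0)|$ is small
enough, there are at least $k$ bounded solutions that each turn at least $k$
times around the origin.
\end{itemize}
\end{theorem}

\subsection*{The model with crowding effects}

\begin{theorem}\label{th:crowd}
Let $0<\eps\le1$ and $\lambda>0$. There are thresholds $\mu_*$ and $\hat\mu$,
with $\lambda^2/\eps^2<\mu_*<\hat\mu<\infty$, such that the following holds.
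\begin{itemize}
\item[(a)] \emph{Low mobility}, $0<\mu\le\lambda^2/8$. The conclusions of
Theorem~\ref{th:const}(a) hold.
\item[(b)] \emph{Moderate mobility}, $\lambda^2/8<\mu<\mu_*$. The conclusions of
Theorem~\ref{th:const}(b) hold.
\item[(b$'$)] \emph{Transition}, $\mu_*\le\mu\le\hat\mu$. There are exactly two
periodic orbits if $\mu_*<\mu<\hat\mu$, and exactly one at either endpoint.
\item[(c)] \emph{High mobility}, $\mu>\hat\mu$. For each $m(0)\in[-1,1]$,
exactly two bounded solutions reach consensus, one at $1$ and one at $-1$.
There is exactly one periodic orbit. For $|m(0)|$ small enough it gives exactly
two non-constant periodic solutions, which are time shifts of each other.
\end{itemize}
\end{theorem}

The threshold $\hat\mu$ is that of \cite{DST}: it is the mobility at which the
two orbits leading to consensus join into a loop. In \cite{DST}, consensus of
all bounded solutions with small $m(0)\ne0$ is asserted up to $\hat\mu$. By
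(b$'$) this is false on $[\mu_*,\hat\mu]$. The reason is that both the loop and
the origin repel the orbits between them, so a periodic orbit is already present
when the loop forms.

\section*{Conclusions}

With constant mobility, discounting feeds energy into a Hamiltonian system.
Every non-constant bounded solution therefore lies on an orbit that climbs from
the origin to consensus, and the threshold $\lambda^2/8$ only decides whether
this orbit turns. Crowding adds a friction that can prevail at intermediate
values of $|z|$. It balances the discount on at most two periodic orbits, and
for $\mu\ge\hat\mu$ only the inner one is left.

\subsection*{Appendix A. Proof for constant mobility}

Replace $(z(t),m(t))$ by $(\sqrt\mu\,z(t/\sqrt\mu),\,m(t/\sqrt\mu))$ and set
$\ka=\lambda/\sqrt\mu$. Then \eqref{mfg} becomes
\begin{equation}\label{scaled}
\dot z=\tfrac12z|z|(1+\eps sm)+\ka z+2m,\qquad
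\dot m=-z(1+sm)(1+\eps sm),
\end{equation}
and low mobility means $\ka^2\ge8$. The rest points in $S$ are $O$,
$Q=(z_Q,-1)$ and $P=-Q$, where $z_Q\le2/\ka$ is the positive zero of
\[
p(z)=2-\ka z-\tfrac12(1-\eps)z^2 .
\]
The number $8$ comes from the following lemma, valid for all $\eps\in[0,1]$.

\begin{lemma}\label{lem:eight}
If $\ka^2\ge8$, a solution that is in the triangle
\[
W=\{z>0,\ m>-1,\ \ka z+4m<0\}
\]
at some time is in $W$ at all earlier times. If $\ka^2<8$, a non-constant orbit
that tends to $O$ as $t\to-\infty$ spirals out of the origin.
\end{lemma}

\begin{proof}
Let $\ka^2\ge8$. A solution cannot enter $W$ from the rest point $O$, nor from
$m=-1$, because $\dot m<0$ in $W$. On the side $z=0$ we have $\dot z=2m<0$. On
the side $\ka z+4m=0$ we have $\dot z>\ka z/2$ and $\dot m>-z$, so
\[
\ka\dot z+4\dot m>(\ka^2/2-4)z\ge0 .
\]
Thus the field points strictly outward on both sides.

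If $\ka^2<8$, the quadratic form in
\[
m\dot z-z\dot m=z^2+\ka zm+2m^2+o(z^2+m^2)
\]
is positive definite. So near $O$ the angular velocity has constant sign and is
bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:const}]
Let $\eps=0$ and consider the $C^1$ function
\[
H(z,m)=m^2+\tfrac12\bigl(z^2+mz|z|\bigr)=m^2+\tfrac12z^2(1+sm).
\]
It is positive on $S\setminus\{O\}$, with $H(O)=0$ and $H(P)=H(Q)=1$. Equation
\eqref{scaled} reads $\dot z=H_m+\ka z$, $\dot m=-H_z$. Hence, in $S$,
\begin{equation}\label{energy}
\dot H=-\ka z\dot m=\ka z^2(1+sm)\ge0 .
\end{equation}

\emph{Convergence.} Take a bounded half-orbit in $S$, forward or backward. Its
limit set is compact, connected and invariant, and $H$ is constant on it. By
\eqref{energy}, $\dot m=0$ there. For fixed $m$, the right side of
$\dot z=\frac12z|z|+\ka z+2m$ is increasing in $z$, so a solution bounded for
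$t\ge0$ is constant. The limit set thus consists of rest points, and is a single
one. In particular, a nonzero bounded solution tends to $P$ or $Q$, since along
it $H$ is positive and nondecreasing.

\emph{The orbit that ends at $Q$.} The field is smooth near $Q$, with Jacobian
\[
\begin{pmatrix}z_Q+\ka&2\\0&-z_Q\end{pmatrix}.
\]
So $Q$ is a saddle whose stable direction is transversal to the line $m=-1$. By
the stable manifold theorem, exactly two non-constant orbits tend to $Q$, and
they arrive along that direction from opposite sides. Let $\Gamma$ be the one
that arrives from $m>-1$. At a point of $\Gamma$ close to $Q$ we have $H=c<1$,
by \eqref{energy}. Going backward from this point, $m^2\le H\le c$ as long as
the orbit is in $S$, so it never reaches the boundary of $S$. It is bounded,
because $\frac12z^2(1-\sqrt c)\le H\le c$. Hence it tends, as $t\to-\infty$, to
a rest point with $H<1$, which is $O$.

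We have shown that the bounded solutions are exactly those that start in
$\{O,P,Q\}\cup\Gamma\cup(-\Gamma)$, and that $\Gamma$ goes from $O$ to $Q$.

\emph{Low mobility.} Since $\ka z_Q<4$, the points of $\Gamma$ close to $Q$ are
in $W$. By Lemma~\ref{lem:eight}, $\Gamma\subset W$. So $m$ decreases strictly
along $\Gamma$, and takes each value in $(-1,0)$ once. This proves (a).

\emph{High mobility.} By Lemma~\ref{lem:eight}, $\Gamma$ spirals out of the
origin. It crosses the line $m=0$ infinitely often, and transversally, since
$\dot m=-z\ne0$ there. Choose $k$ crossings, each followed by more than $k$
turns. They persist on the line $m=m(0)$ when $|m(0)|$ is small. This proves (b).
\end{proof}

\subsection*{Appendix B. Proof for crowding effects}

Let $0<\eps\le1$. We first reduce the problem to a map of an interval, then
study its fixed points, and finally vary $\ka$.

\medskip\noindent\emph{The map between turning points.}
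By symmetry it is enough to study \eqref{scaled} for $z\ge0$, where it agrees
with the polynomial system
\begin{equation}\label{half}
\dot z=\tfrac12z^2(1+\eps m)+\ka z+2m,\qquad \dot m=-z(1+m)(1+\eps m).
\end{equation}
We work in $\Pi=\{z>0,\ m>-1\}$, allowing $m>1$ for convenience. The line
$m=-1$ is invariant for \eqref{half}, and $\dot m<0$ in $\Pi$. We use three
observations.

First, $\dot z\ge\ka z-2$. So $z\le2/\ka$ along any solution in $\Pi$ that is
bounded or later reaches $z=0$.

Second, a bounded half-orbit in $\Pi$ on which $m$ does not tend to $-1$ tends
to $O$. Indeed $m$ is monotone, hence constant on the limit set, and invariance
then forces $z=0$ and $m=0$ there. This cannot happen forward in time, because
$O$ is a source: its Jacobian has trace $\ka$ and determinant $2$.

Third, along an orbit in $\Pi$ the quantity $K=\frac12z^2(1+m)$ is a function of
$m$. Since $\dot K=z(1+m)(\ka z+2m)$, it satisfies
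\begin{equation}\label{K}
(1+\eps m)\frac{dK}{dm}=-2m-\ka z .
\end{equation}

An \emph{arc} is a maximal piece of orbit in $\Pi$. For $0<b<1$, let $\gamma_b$
be the arc that ends at $(0,-b)$.

\begin{lemma}\label{lem:arcs}
\leavevmode
\begin{itemize}
\item[(i)] Exactly one arc, denoted by $\gamma_1$, is defined and bounded as
$t\to+\infty$. Along it, $m\to-1$.
\item[(ii)] If $\ka^2\ge8$, each $\gamma_b$ with $0<b\le1$ lies in $W$ and tends
to $O$ as $t\to-\infty$. If $\ka^2<8$, it starts at a point $(0,A(b))$ with
$A(b)>0$, and $A=A_\ka$ is continuous and strictly increasing on $(0,1]$.
\item[(iii)] For each $b\in(0,1]$, $A_\ka(b)$ is continuous and strictly
decreasing in $\ka\in(0,\sqrt8)$. Moreover $A_\ka(1)>1$ for small $\ka$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On such an arc $m\to-1$ by the second observation, so $K\to0$. Given two of
them, the one with larger $K$ at a given $m$ has larger $z$. By \eqref{K},
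$|K_1-K_2|$ is then nonincreasing in $m$. It tends to $0$ as $m\downarrow-1$, so
the arcs coincide.

For existence, let $x_b$ be the point of $\gamma_b$ with $m=-\frac12$, where
$\frac12<b<1$. The solution from $x_b$ stays in the box
$B=[0,2/\ka]\times[-1,-\frac12]$ for a time at least
\begin{equation}\label{tau}
\tau(b)=\frac\ka2\int_{-b}^{-1/2}\frac{dm}{(1+m)(1+\eps m)},
\end{equation}
and $\tau(b)\to\infty$ as $b\uparrow1$. So the solution from any limit point
$x_1$ of the $x_b$ stays in $B$ forever. It cannot touch $z=0$, where
$\dot z<0$, nor the invariant line $m=-1$. This gives $\gamma_1$, and uniqueness
gives $x_b\to x_1$. The same compactness argument, applied to the points $x_1$
for a convergent sequence of values of $\ka$, shows that $x_1$ is continuous in
$\ka>0$.

(ii) Follow $\gamma_b$ backward, so that $m$ increases. By \eqref{K},
$dK/dm\le-2m/(1+\eps m)$. As $K\ge0$, this bounds $m$ and $K$, and hence $z$.
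So either the arc tends to $O$, or it starts at a point $(0,a)\ne O$, where
necessarily $\dot z=2a>0$. If $\ka^2\ge8$, the final part of $\gamma_b$ is in
$W$ (for $b=1$, use $\ka z\le2$), and Lemma~\ref{lem:eight} excludes the second
case. If $\ka^2<8$, that lemma excludes the first.

Arcs are disjoint graphs over $m$, so the $\gamma_b$ are nested and $A$ is
strictly increasing. The crossing at $(0,A(b))$ is transversal. Continuous
dependence, together with the continuity proved in (i), shows that $A_\ka(b)$
is continuous in $b$ and in $\ka$.

(iii) Fix $b$ and $\ka<\tilde\ka$, and let $w=K-\tilde K$ on the common range of
$m$ of the two arcs. Then $w\to0$ as $m\downarrow-b$, and
\[
(1+\eps m)\,w'=\tilde\ka\tilde z-\ka z .
\]
So $w'>0$ wherever $w\le0$. If $w(m_1)\le0$, then $w$ is negative and increasing
on $(-b,m_1)$, which contradicts its limit at $-b$. Hence $w>0$, and
$A_\ka(b)\ge A_{\tilde\ka}(b)$. Suppose both equal $a$. Then $K$ and $\tilde K$
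vanish at $a$ with the same nonzero slope, so $z/\tilde z\to1$ and $w'>0$ near
$a$. This is incompatible with $w>0$ and $w(a)=0$.

Finally, for $\ka=0$ and $b<1$, the arc is given by
$K(m)=-\int_{-b}^m\frac{2x}{1+\eps x}\,dx$. As $b\uparrow1$, the value of this
expression at $m=1$ tends to
$\int_0^1\frac{4\eps x^2}{1-\eps^2x^2}\,dx\in(0,\infty]$. So $A_0(b)>1$ for some
$b<1$. By continuous dependence, $A_\ka(1)>A_\ka(b)>1$ for small $\ka$.
\end{proof}

\medskip\noindent\emph{The fixed points.}
The next lemma contains the count of the periodic orbits.

\begin{lemma}\label{lem:J}
Let $\ka^2<8$ and $J_\ka=\{b\in(0,1]:A_\ka(b)\ge b\}$. If $\ka\ge\eps$, then
$J_\ka$ is empty. If $J_\ka$ is not empty, then $J_\ka=[b_1,b_2]$ with
$0<b_1\le b_2\le1$ and $b_1<1$, and $A_\ka(b)>b$ for $b_1<b<b_2$.
\end{lemma}

\begin{proof}
\emph{Step 1: a Li\'enard equation.} Let $q(z)=2+\frac12\eps z^2$, and replace
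the coordinate $m$ by $v=\dot z=\frac12z^2+\ka z+qm$. Then
\[
q(1+m)=v+p,\qquad r:=q(1+\eps m)=2-\eps\ka z+\eps v .
\]
Put $h=zp/q$. Differentiating the first equation in \eqref{half} gives
\[
\dot v=\ka v+z(1+\eps m)\bigl(v-q(1+m)\bigr)=\ka v-hr .
\]
Therefore $\dot r=-\eps hr$, and
\begin{equation}\label{lienard}
\dot z=v,\quad \dot v=f(z)v-g(z),\qquad
f=\ka-\eps h,\quad g=(2-\eps\ka z)h .
\end{equation}

On $(0,z_Q)$ both $h$ and $g$ are positive. Since $q-p>\frac12z^2$ and
$q\le2+\frac12z^2$, we also have
\begin{equation}\label{hbound}
h<\frac{4z}{4+z^2}\le1 .
\end{equation}
For $c>0$ the polynomial $cq-zp$ is strictly convex on $z\ge0$, so $h$ takes the
value $c$ at most twice. As $h(0)=h(z_Q)=0$, the function $h$ is first strictly
increasing and then strictly decreasing on $[0,z_Q]$.

Let $b<1$ and $a=A(b)$, and parametrize $\gamma_b$ by $t\in[0,T]$. In the
$(z,v)$ plane it goes from $(0,2a)$ to $(0,-2b)$. At a zero of $v$ we have
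$p=q(1+m)>0$, so $z<z_Q$ and $\dot v=-g<0$. Thus $z$ rises to a single maximum
$\zeta(b)<z_Q$ and then falls. The function $\zeta$ is continuous and
increasing. It tends to $0$ with $b$, because \eqref{K} gives
$K\le\int_{-b}^0\frac{2|x|}{1+\eps x}\,dx$.

Set
\[
D(b)=A(b)^2-b^2,\qquad I(b)=\int_0^Tf(z(t))\,dt .
\]
By Liouville's formula, a planar flow between two transversals multiplies the
flux element by the exponential of the time integral of the divergence. Here the
divergence is $f$ and the flux element across $z=0$ is $|v\,dv|$. So
$b\,db=e^{I}a\,da$, that is,
\begin{equation}\label{D}
\frac{dD}{d(b^2)}=e^{-I(b)}-1\qquad(0<b<1).
\end{equation}

\emph{Step 2: the two ends.} From $\dot r=-\eps hr$ we get
\[
I(b)=\ka T-\log\frac{1+\eps a}{1-\eps b}.
\]
As $b\uparrow1$ we have $a\le A(1)$ and $T\ge\tau(b)\to\infty$. The logarithm is
bounded if $\eps<1$. If $\eps=1$, it is negligible compared with
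$\tau(b)=\frac\ka2\bigl(\frac1{1-b}-2\bigr)$. So $I(b)\to\infty$, and $D$ is
strictly decreasing near $1$. In particular, if $1\in J_\ka$, then $J_\ka$
contains a left neighborhood of $1$.

Let $F(z)=\int_0^zf$. The time derivative of $\frac12(v-F)^2+\int_0^zg$ is $gF$,
so
\[
2D(b)=-\int_0^TgF\,dt .
\]
Since $f(0)=\ka>0$, we get $D(b)<0$ for small $b$. Hence $J_\ka$ is compact. If
$F\ge0$ on $[0,z_Q]$, then $D<0$ on $(0,1)$, and $J_\ka$ is empty by the previous
paragraph. By \eqref{hbound}, this covers $\ka\ge\eps$.

From now on we may assume that $F$ takes a negative value in $[0,z_Q]$. By the
shape of $h$, the function $f$ then has exactly two zeros $\beta<\alpha$ in
$(0,z_Q)$. It is negative between them and positive outside. So $F$ is minimal at
$\alpha$, and $\Phi=F-F(\alpha)$ satisfies $\Phi\ge0$ and $\Phi(0)>0$. Moreover
\begin{equation}\label{fg}
\frac fg=\frac{\ka/h-\eps}{2-\eps\ka z}
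\quad\text{is nonnegative and increasing on }[\alpha,z_Q).
\end{equation}

\emph{Step 3: if $\zeta(b)\le\alpha$ and $D(b)=0$, then $D'(b)>0$.} Let
$G(z)=\int_\beta^zg$ and $\Psi=\frac12v^2+G$. Then $\dot\Psi=fv^2$, and
$\Psi(0)=\Psi(T)$ because $a=b$. On $[0,\alpha]$ we have $fG<0$, except at
$\beta$ and $\alpha$. Since $\dot\Psi-2f\Psi=-2fG$, the function
\[
\Psi(t)\exp\Bigl(-2\int_0^tf\Bigr)
\]
is strictly increasing on $[0,T]$. If $\Psi(T)\le0$, then $\Psi<0$ on $[0,T)$.
This forces $z<\beta$, hence $f>0$ and $\Psi(T)>\Psi(0)$, a contradiction. So
$\Psi(0)=\Psi(T)>0$, and the monotonicity gives $I(b)<0$. Now use \eqref{D}.

\emph{Step 4: $I$ is strictly increasing where $\zeta(b)>\alpha$.} The line
$z=\alpha$ cuts the arc into two graphs $v_+(z)>0>v_-(z)$ over $[0,\alpha]$, and
a cap in $z\ge\alpha$. Let $Y=v-\Phi(z)$, so that $\dot Y=-g$. On the upper
graph $Y$ decreases to $v_+(\alpha)>0$, and on the lower graph $Y\le v<0$. So
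$v/Y>0$ on both, and there
\[
f=\frac{d}{dt}\log\frac vY-\frac{g\Phi}{vY}.
\]
On the cap we use $Y$ as the variable, with $dt=-dY/g$. Adding the three
contributions,
\begin{align*}
I(b)={}&\log\frac{1-\Phi(0)/(2a)}{1+\Phi(0)/(2b)}
-\sum_\pm\int_0^\alpha\frac{g\Phi}{v_\pm^2\,|v_\pm-\Phi|}\,dz\\
&+\int_{v_-(\alpha)}^{v_+(\alpha)}\frac fg\bigl(z(Y)\bigr)\,dY .
\end{align*}
Orbits do not cross. So, as $b$ increases, the quantities $a$, $|v_\pm(z)|$ and
$|v_\pm(z)-\Phi(z)|$ increase, the last interval of integration grows, and
$z(Y)$ increases for each $Y$. The first term is then strictly increasing. The
other two are nondecreasing, by $\Phi\ge0$ and \eqref{fg}.

\emph{Step 5: the shape of $J_\ka$.} Let $b'<b<b''$ with $b',b''\in J_\ka$. We
show that $D(b)>0$; together with Step 2, this proves the lemma. By Step 3, once
$D$ is nonnegative it is positive afterwards, for as long as $\zeta\le\alpha$.
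This settles the case $\zeta(b)\le\alpha$. Otherwise, let $b_0<b$ satisfy
$\zeta(b_0)=\alpha$, and put $c=\max(b',b_0)$. The same remark gives $D(c)\ge0$.
By Step 4 and \eqref{D}, $D$ is a strictly concave function of $b^2$ between $c$
and $b''$. It is nonnegative at both ends, so $D(b)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:crowd}]
Consider a non-constant bounded solution. The zeros of $z$ are simple, since
$\dot z=2m\ne0$ at each of them. There are two possibilities.
\begin{itemize}
\item There are finitely many zeros. Up to symmetry, $z>0$ eventually. On the
line $m=-1$ we have $\dot z=-p(z)$, and the only solution that stays positive
and bounded is $z\equiv z_Q$. So our solution ends on $\gamma_1$, and reaches
consensus.
\item There are infinitely many zeros $t_0<t_1<\cdots$. Between consecutive ones
the solution runs along some $\pm\gamma_b$ with $b<1$. By
Lemma~\ref{lem:arcs}(ii), $\ka^2<8$, and the numbers $a_n=|m(t_n)|\in(0,1]$
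satisfy $a_n=A(a_{n+1})$. The sign of $m(t_n)$ alternates, so there is no
consensus.
\end{itemize}
In the second case $(a_n)$ is monotone, because $A$ is increasing. For a
periodic solution it is therefore constant. So the periodic orbits are exactly
the closures of $\gamma_b\cup(-\gamma_b)$, for the fixed points $b\in(0,1)$ of
$A$.

\emph{Low mobility.} If $\ka^2\ge8$, only the first case occurs. By
Lemma~\ref{lem:arcs}, $\gamma_1$ is a whole orbit, along which $m$ decreases from
$0$ to $-1$. Together with $-\gamma_1$ and the three rest points, it gives
exactly one bounded solution for each $m(0)$. This proves (a).

\emph{The thresholds.} Lemma~\ref{lem:J} gives $A_\ka(1)<1$ at $\ka=\eps$. By
Lemma~\ref{lem:arcs}(iii), there is a unique $\hat\ka\in(0,\eps)$ with
$A_{\hat\ka}(1)=1$. The compact sets $J_\ka$ shrink as $\ka$ increases. Let
$\ka_*\le\eps$ be the supremum of the $\ka$ with $J_\ka\ne\emptyset$. The
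intersection of the $J_\ka$ with $\ka<\ka_*$ is not empty, and by continuity it
is contained in $J_{\ka_*}$. So $J_{\ka_*}\ne\emptyset$ and $\ka_*<\eps$.

By continuity and strict monotonicity in $\ka$, there is a $b$ with $A_\ka(b)>b$
if and only if $\ka<\ka_*$. In the notation of Lemma~\ref{lem:J}, this means that
$b_1<b_2$ for $\ka<\ka_*$, while $b_1=b_2$ for $\ka=\ka_*$. At $\hat\ka$ we have
$b_1<1=b_2$, so $\hat\ka<\ka_*$. Set
\[
\mu_*=\lambda^2/\ka_*^2,\qquad \hat\mu=\lambda^2/\hat\ka^2 .
\]
Then $\lambda^2/\eps^2<\mu_*<\hat\mu<\infty$. For $\ka\le\ka_*$, the fixed points
of $A$ in $(0,1)$ are $b_1$ and, if $b_2<1$, also $b_2$. The condition $b_2<1$ is
equivalent to $\ka>\hat\ka$. This proves (b$'$), and the existence and uniqueness
of the periodic orbit in (c).

\emph{Moderate mobility.} If $\ka_*<\ka<\sqrt8$, then $A(b)<b$ on $(0,1]$. An
infinite sequence $(a_n)$ would increase to a fixed point of $A$, so every
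non-constant bounded solution ends on $\pm\gamma_1$. Backward in time, $\gamma_1$
continues along $-\gamma_{A(1)},\gamma_{A(A(1))},\dots$, all in $S$. The iterates
of $1$ under $A$ decrease to $0$, so these arcs shrink to $O$. Each makes half a
turn, and the orbit spirals out of the origin. We conclude as in the last
paragraph of Appendix A. This proves (b).

\emph{High mobility.} If $\ka<\hat\ka$, then $A(1)>1$. Followed backward,
$\gamma_1$ leaves $S$ before it reaches $z=0$. So the bounded solutions with
$m\to-1$ are exactly those that start in $\{Q\}\cup(\gamma_1\cap S)$. This set
meets each line $m=m(0)\in[-1,1]$ once. The case $m\to1$ is symmetric. Finally,
if $|m(0)|<b_1$, the line $m=m(0)$ meets the periodic orbit in exactly two
points, one on $\gamma_{b_1}$ and one on $-\gamma_{b_1}$. This proves (c).
\end{proof}

\end{document}
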